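# Generalization Analysis for Macro-Averaged AUC with Unseen Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Known generalization bounds for Macro-Averaged AUC tend to zero only when labels have many positive training examples, and they are undefined once a label has none. We ask whether this metric can be learned when almost no label appears in the training set, and we determine when it can. Let $\lambda$ be the expected number of positives of the rarest label. Let $m$ be the sample size divided by the product of two quantities: the complexity of the projection function class and an explicit measure of label correlation. The minimax excess risk tends to zero if and only if $m\to\infty$ and $\lambda\log m\to\infty$, which allows $\lambda\to0$. For fixed $\lambda$, empirical risk minimization can be inconsistent, whereas the best learner with output in the class has excess risk $\Theta(e^{-2\sqrt{\lambda\log m}})$. A learner that may choose a different hypothesis for each label squares this error, up to powers of $\log m$, and no learner does better. The proofs combine a symmetrization inequality that accounts for label co-occurrence with ideas from the estimation of unseen species.

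## 1. Introduction

In multi-label learning an instance carries a set of labels, and in large label spaces most labels are rare. Macro-Averaged AUC gives every label the same weight regardless of its frequency (Zhang & Zhou, 2014). It is therefore dominated by the labels about which the sample says least.

Zhang & Zhang (2024) studied two separate aspects of multi-label generalization. For Lipschitz losses, they measured a vector-valued class by its *projection function class*, in which the label index is part of the input. For Macro-Averaged AUC, they stated a bound of order $\widetilde O(\sqrt{c/r_0})$, where $c$ is the number of labels and $r_0$ is the smallest minority-class count. They also called for lower bounds and for an explicit treatment of label correlations.

Combining these two aspects raises a question. A small projection class ties the labels together, so that examples of one label constrain the predictors of the others. **Can Macro-Averaged AUC then be learned when $r_0=0$, or even when almost all labels have no positive example?**

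The obstacle is selection bias. The observed labels tend to be the frequent ones, and a hypothesis can be good on frequent labels and bad on rare ones. We assume no similarity between the two groups, and the hypothesis class may be misspecified. Nevertheless, the answer is yes. Our contributions are as follows.

- We prove a symmetrization inequality for macro-averaged statistics. Label correlations enter through one number $\chi$, and the effective sample size is $n/\chi$.
- We show that weighting each label by a suitable function of its count removes the selection bias uniformly over the class. Letting the labels choose individually between two hypotheses then squares the error.
- We prove matching lower bounds, which give a necessary and sufficient condition for learnability.

Section 2 fixes the setting. Sections 3 and 4 give the upper and lower bounds. Section 5 compares them with earlier work, and Sections 6 and 7 discuss limitations and conclude. Complete proofs are in the appendix.

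## 2. Preliminaries

Throughout, $C$ denotes an absolute constant that may change from line to line, and $L_0$ is a sufficiently large absolute constant. The symbols $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants. We take function classes to be countable and assume that minimizers exist. Approximate minimizers work equally well.

### 2.1. Multi-Label Learning

The dataset $D$ consists of $n$ i.i.d. examples from a distribution $P$ on $\mathcal X\times\{-1,+1\}^c$. A hypothesis is a map $f=(f_1,\dots,f_c):\mathcal X\to\mathbb R^c$, and $\mathcal F$ is a class of hypotheses. Label $j$ has $s_j$ positive and $t_j=n-s_j$ negative training instances, which form the multisets $X_j^+$ and $X_j^-$. Write $P_j^\pm$ for the law of $x$ given $y_j=\pm1$, and put

$$p_j=P(y_j=1),\qquad p_{jk}=P(y_j=y_k=1),\qquad \chi=\frac1{c^2}\sum_{j,k=1}^c\frac{p_{jk}}{p_jp_k}.$$

Thus $\chi$ is the average factor by which two labels co-occur more often than independent labels would.

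### 2.2. Related Evaluation Metrics

For a base loss $\ell$, let $\ell_f(j,x,x')=\ell(f_j(x)-f_j(x'))$. The expected risk is

$$R(f)=\frac1c\sum_{j=1}^cR_j(f),\qquad R_j(f)=\mathbb E_{x\sim P_j^+,\,x'\sim P_j^-}\,\ell_f(j,x,x'),$$

and $R^*=\inf_{f\in\mathcal F}R(f)$. For $\ell_{0/1}(t)=\mathbf 1\{t<0\}+\frac12\mathbf 1\{t=0\}$, the quantity $1-R(f)$ is the Macro-Averaged AUC.

Given weights $g:\{0,1,\dots\}\to\mathbb R$, define

$$\widehat R_g(f)=\frac1c\sum_{j:\,s_jt_j>0}\frac{g(s_j)}{s_jt_j}\sum_{x\in X_j^+}\sum_{x'\in X_j^-}\ell_f(j,x,x').$$

The choice $g\equiv1$ gives the usual empirical risk $\widehat R_D$, with undefined terms dropped. Given the $j$-th labels of all examples, the instances are independent with laws $P_j^\pm$. Hence

$$\mathbb E\widehat R_g(f)=\frac1c\sum_j\mathbb E\big[g(s_j)\mathbf 1\{0<s_j<n\}\big]R_j(f).\tag{1}$$

### 2.3. Related Complexity Measures

**Definition 2.1.** The worst-case Rademacher complexity of a real-valued class $\mathcal H$ is

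$$\widetilde{\mathfrak R}_k(\mathcal H)=\sup_{z_1,\dots,z_k}\mathbb E_\epsilon\sup_{h\in\mathcal H}\frac1k\sum_{i=1}^k\epsilon_ih(z_i),$$

where the $\epsilon_i$ are independent fair signs and the points $z_i$ may repeat.

**Definition 2.2.** The projection function class is $\mathcal P(\mathcal F)=\{(j,x)\mapsto f_j(x):f\in\mathcal F\}$. Its pairwise loss class is $\mathcal L(\mathcal F)=\{\ell_f:f\in\mathcal F\}$.

## 3. Generalization Bounds with Unseen Labels

We first state the assumptions. We then give a basic bound for the usual empirical risk, followed by two tighter bounds.

**Assumption 3.1.** The functions in $\mathcal L(\mathcal F)$ take values in $[0,1]$. For some integer $d\ge1$, we have $\widetilde{\mathfrak R}_k(\mathcal L(\mathcal F))\le\sqrt{d/k}$ for all $k$.

**Assumption 3.2.** For some $\lambda,N>0$, we have $\lambda/n\le p_j\le1/2$ for all $j$, and $\chi\le n/N$.

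The learner knows $\lambda$, $N$ and $d$, but not the frequencies $p_j$. We write

$$m=N/d,\qquad L=\log m.$$

**Proposition 3.3.**

*(a) If $\ell$ is $\mu$-Lipschitz, then $\widetilde{\mathfrak R}_k(\mathcal L(\mathcal F))\le2\mu\widetilde{\mathfrak R}_k(\mathcal P(\mathcal F))$. In particular, let $f_j(x)=\langle Wv_j,\phi(x)\rangle$, with fixed label features $\|v_j\|_2\le1$, a fixed map $\|\phi\|_2\le A$, and $\|W\|_F\le\Lambda$. Then the complexity condition holds with $d=\lceil4\mu^2\Lambda^2A^2\rceil$, for every $c$.*

*(b) We have $1\le\chi\le(\frac1c\sum_jp_j^{-1/2})^2$. Suppose that all $p_j\ge\lambda/n$. If each instance has at most $k$ relevant labels, then $\chi\le kn/(c\lambda)$. If the labels are pairwise independent, then $\chi\le1+n/(c\lambda)$.*

By (b), Assumption 3.2 implies $m\le N\le n$, and one may always take $N\ge\lambda$.

### 3.1. A Basic Bound with Label Correlations

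Fix $r\in\{1,2\}$ and consider functions $h(j,x_1,x_1',\dots,x_r,x_r')$. Let $U_jh$ be the average of $h(j,\cdot)$ over all ordered choices of $r$ distinct positive and $r$ distinct negative examples of label $j$. Set $U_jh=0$ if there is no such choice. Define

$$T_gh=\frac1c\sum_jg(s_j)U_jh,\qquad V(g)=\sup_{k\ge1}\max\{|g(k)|,\ k|g(k)-g(k-1)|\}.$$

For $r=1$ we have $T_g\ell_f=\widehat R_g(f)$.

**Lemma 3.4.** *Let $\mathcal H$ be a class of such functions with values in $[-1,1]$. Suppose that $d\ge1$, that $\widetilde{\mathfrak R}_k(\mathcal H)\le\sqrt{d/k}$ for all $k$, and that $0<p_j\le1/2$ for all $j$. Then*

$$\mathbb E\sup_{h\in\mathcal H}|T_gh-\mathbb ET_gh|\le C\,V(g)\sqrt{d\chi/n}.$$

*Proof Sketch.* Interpolating between the sample and an independent copy attaches one random sign to each example, multiplied by that example's total influence on $T_g$. The expected squared influences sum to $O(V(g)^2\chi/n)$. □

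**Theorem 3.5.** *Under Assumptions 3.1 and 3.2,*

$$\mathbb E\sup_{f\in\mathcal F}|\widehat R_D(f)-R(f)|\le e^{-\lambda}+C/\sqrt m.$$

*Proof.* Apply Lemma 3.4 with $g\equiv1$. By (1), the bias is at most $e^{-\lambda}+2^{-n}$, and $2^{-n}\le m^{-1/2}$. □

*Remark 3.6.* With at most $k$ labels per instance, the second term is $O(\sqrt{dk/(c\lambda)})$. At a fixed number of positives per label, it decreases as labels are added. The first term does not decrease, and Proposition 4.4 shows that empirical risk minimization can really suffer it.

### 3.2. A Tighter Bound by Reweighting the Labels

By (1), we want weights with $g(0)=0$ and $\mathbb Eg(s_j)\approx1$ for every admissible frequency. Making this approximation accurate requires large, oscillating weights. The next lemma quantifies the trade-off.

**Lemma 3.7.** *Let Assumptions 3.1 and 3.2 hold with $L\ge2$ and $\lambda\le L$. For $0<a\le2\sqrt L$, put*

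$$\beta=e^{-a\sqrt\lambda},\qquad\kappa=L^{3/2}\exp(a^2/8+2\lambda-L/2).$$

*Then $\beta\kappa\ge m^{-1/2}$. There are weights $g$, depending only on $(a,\lambda,L)$, such that*

$$\mathbb E\widehat R_g(f)=\frac1c\sum_j(1-\beta_j)R_j(f),\qquad\mathbb E\sup_{f\in\mathcal F}|\widehat R_g(f)-\mathbb E\widehat R_g(f)|\le C\beta\kappa,$$

*where the $\beta_j$ do not depend on $f$ and satisfy $|\beta_j|\le C\beta(1+\kappa)$.*

*Proof Sketch.* The entire function $u\mapsto\cosh(a\sqrt{\lambda-u})/\cosh(a\sqrt\lambda)$ equals one at zero and is exponentially small on $[\lambda,\infty)$. We take $1-g$ to be the unbiased Poisson estimator of a damped version of it, and bound $V(g)$ by Cauchy's estimate. □

**Theorem 3.8.** *Let Assumptions 3.1 and 3.2 hold with $L\ge L_0$ and $\lambda\le L/8$. There are weights $g$, depending only on $(\lambda,L)$, such that*

$$\mathbb E\sup_{f\in\mathcal F}|\widehat R_g(f)-R(f)|\le C\exp\Big(-2\sqrt{\lambda(L-4\lambda-3\log L)}\Big).$$

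*The minimizer of $\widehat R_g$ over $\mathcal F$ has expected excess risk at most twice this bound.*

*Proof.* In Lemma 3.7 take $a=2\sqrt{L-4\lambda-3\log L}$, so that $\kappa=1$. □

*Remark 3.9.* Fix $d$ and $k$. Suppose that each instance has at most $k$ labels and that $1/c\le p_j\le1/2$. Then we may take $\lambda=n/c$ and $N=n/k$. With $n\approx c/\sqrt{\log c}$ examples, the excess risk tends to zero as $c\to\infty$. Yet at most $kn=o(c)$ labels occur in the sample.

### 3.3. A Tighter Bound by Decoupling the Output

The class couples the labels, but the learner's output need not. If two hypotheses have similar average risk and very different label-wise risks, even a few examples per label allow a combination that beats both. This gain can pay for most of the bias.

**Theorem 3.10.** *Let Assumptions 3.1 and 3.2 hold with $L\ge L_0$ and $1/L\le\lambda\le L/32$. There is a learner that selects $f^1,f^2\in\mathcal F$, outputs $\hat f$ with $\hat f_j\in\{f_j^1,f_j^2\}$ for each $j$, and satisfies*

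$$\mathbb ER(\hat f)-R^*\le\exp\big(-4\sqrt{\lambda L}+C(\lambda+\log L)\big).$$

*Proof Sketch.* Let $S$ be the mean squared difference between the label-wise risks of two hypotheses. The bias in comparing them is $O(\beta\sqrt S)$. A label-wise choice on held-out data gains a multiple $qS$ of this quantity, with $q$ an inverse power of $L$. The difference is $O(\beta^2/q)$. To find a suitable pair, we take $f^1$ to minimize $\widehat R_g$, and then reward $f^2$ for its estimated distance from $f^1$. □

## 4. Lower Bounds for Macro-Averaged AUC

In this section $\ell:\mathbb R\to[0,1]$ satisfies $\ell(t)+\ell(-t)=1$ and $\ell(1)=0$. Examples are $\ell_{0/1}$ itself and the Lipschitz ramp loss $\min\{1,\max\{0,(1-t)/2\}\}$.

**Definition 4.1.** Fix $n$, $d$ and $0<\lambda\le N\le n/2$. The minimax excess risk is

$$\mathcal E=\sup_{c,\mathcal X,\mathcal F}\ \inf_{\hat f}\ \sup_P\ \big(\mathbb ER(\hat f)-R^*\big),$$

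where $\mathcal F$ and $P$ satisfy Assumptions 3.1 and 3.2, and $\hat f$ ranges over all randomized learners. We define $\mathcal E_{\rm prop}$ in the same way using *proper* learners, whose output lies in $\mathcal F$.

We have $\mathcal E\le\mathcal E_{\rm prop}\le1$, and both quantities are nonincreasing in $\lambda$.

**Theorem 4.2.**

*(a) For all parameters, $\mathcal E\ge2^{-7}\min\{1,m^{-1/2}\}$.*

*(b) Let $L\ge L_0$ and $1/L\le\lambda\le L/32$. Put $J=2\sqrt{\lambda L}+C(1+\lambda^{3/2}/\sqrt L)$. Then*

$$\mathcal E_{\rm prop}\gtrsim e^{-J},\qquad\mathcal E\gtrsim e^{-2J}/\sqrt J.$$

*Proof Sketch.* Part (a) is a hypercube argument. For (b), the labels form $d$ blocks, each with a hidden sign. Whether a label agrees with that sign depends on its frequency in an alternating pattern. A residue formula shows that the pattern almost cancels among the labels with any given positive count, while a surplus remains among the unseen labels. Against unrestricted learners we also weaken each label's signal until label-wise choices no longer pay. □

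**Corollary 4.3.** *For $L\ge L_0$, the minimax risks are as follows.*

| Range of $\lambda$ | Proper learners, $\mathcal E_{\rm prop}$ | All learners, $\mathcal E$ |
|---|---|---|
| $\lambda\le1/L$ | $\asymp1$ | $\asymp1$ |
| $1/L\le\lambda\le L/32$ | $e^{-2\sqrt{\lambda L}+O(1+\lambda^{3/2}/\sqrt L)}$ | $e^{-4\sqrt{\lambda L}+O(\lambda+\log L)}$ |
| $L/32\le\lambda\le L/2$ | $m^{-\Theta(1)}$ | $m^{-\Theta(1)}$ |
| $\lambda\ge L/2$ | $\asymp m^{-1/2}$ | $\asymp m^{-1/2}$ |

*Along any sequence of parameters,*

$$\mathcal E\to0\iff\mathcal E_{\rm prop}\to0\iff m\to\infty\ \text{ and }\ \lambda\log m\to\infty.$$

*Proof.* The table follows from Theorems 3.5, 3.8, 3.10 and 4.2 and monotonicity in $\lambda$. To expand the exponent in Theorem 3.8, use $\sqrt{L-x}\ge\sqrt L-x/\sqrt L$ and

$$\sqrt{\lambda/L}\,\log L\le C+\lambda^{3/2}/\sqrt L.\tag{2}$$

Inequality (2) follows by considering $\lambda\le\log L$ and $\lambda>\log L$ separately.

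For sufficiency in the last claim, apply Theorem 3.8 with $\min\{\lambda,1\}$ in place of $\lambda$. For necessity, Theorem 4.2(a) forces $m\to\infty$. If $\lambda L\le B$ along a subsequence, where $B\ge1$, then Theorem 4.2(b) with $B/L$ in place of $\lambda$ keeps $\mathcal E$ bounded away from zero. □

**Proposition 4.4.** *Fix $\lambda>0$, and take $d=1$ and $N=n/2$. There is a sequence of problems satisfying Assumptions 3.1 and 3.2 on which the expected excess risk of the minimizer of $\widehat R_D$ tends to $e^{-\lambda}/8$ as $n\to\infty$.*

*Remark 4.5.* For fixed $\lambda$ there are thus three distinct rates. Empirical risk minimization can have constant error. The best proper learner has error of order $e^{-2\sqrt{\lambda\log m}}$. The best unrestricted learner has the square of that error, up to powers of $\log m$.

## 5. Comparison with Related Work

**Macro-Averaged AUC.** Besides the $\widetilde O(\sqrt{c/r_0})$ bound of Zhang & Zhang (2024), the closest results are those of Wu et al. (2023) and Shao & Wu (2025). Write $r_j=\min\{s_j,t_j\}$. The first of these papers gives a bound of order $(\frac1c\sum_j1/r_j)^{1/2}$ for kernel classes with a separate constraint for each label. The second obtains fast rates containing the term $\frac1c\sum_j1/r_j$. None of these bounds vanishes when the counts stay bounded, and none depends on label co-occurrence. Chen et al. (2026) note that an example's contributions to different labels must be aggregated before a variance is computed. Lemma 3.4 does this uniformly over a class.

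We take the projection class from Zhang & Zhang (2024), but use none of their bounds. In particular, we assume a bound on its complexity, because their estimate $\widetilde{\mathfrak R}_{nc}(\mathcal P(\mathcal F))\le B/\sqrt{nc}$ does not follow from $|f_j|\le B$ alone. The constant maps into $\{-B,B\}^c$ have complexity at least $B/\sqrt{2n}$. For such fully decoupled classes, $d$ can grow linearly in $c$, so our gains for unseen labels depend on coupling.

**Unseen species.** Extrapolation with signed functions of counts goes back to Good & Toulmin (1956); see also Orlitsky et al. (2016). Valiant & Valiant (2011) showed that support size can be estimated from a sublinear sample. Wu & Yang (2019) obtained rates of the form $e^{-\Theta(\sqrt{\lambda\log c})}$ for that problem, using Chebyshev polynomials and moment matching. Polyanskiy & Wu (2019) used duality and complex analysis for related functionals.

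Our weights and priors follow this line of work, with classical tools for functions of exponential type (Boas, 1954) in place of polynomials. Those papers estimate a single number from multinomial or Poisson counts. Our problem has arbitrarily dependent labels, pairwise losses and a whole hypothesis class. The quadratic gap between proper and unrestricted learners is specific to learning.

**Techniques.** The interpolation in Lemma B.2 adapts the argument of Ivanisvili et al. (2020). Maurer & Pontil (2019) give a different symmetrization for nonlinear statistics. The passage from equal to unequal weights in Lemma B.1 is classical in the theory of type 2 spaces (see James, 1978). The two-stage selection in Theorem 3.10 is modeled on the star algorithm of Audibert (2007).

## 6. Discussion

The bounds hold in expectation, and the learners need valid values of $\lambda$, $N$ and $d$. The weights $g$ can be negative, so $\widehat R_g$ need not be convex even for a convex loss. We make no claim of computational efficiency.

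The lower bounds are worst-case statements over classes of complexity $d$, and a particular class may be easier. When $\lambda$ is proportional to $\log m$ and below $\frac12\log m$, we show that the rate is polynomial in $m$, but we do not determine its exponent.

## 7. Conclusion

For a class with a small projection class, Macro-Averaged AUC can be learned even when almost every label is absent from the sample. Label correlations and class complexity determine the effective size $m=n/(\chi d)$, and the critical expected number of positives per label is of order $1/\log m$. When this number is fixed, count-dependent weights give the optimal proper learner, and a label-wise choice between two hypotheses squares its error up to logarithmic factors. Efficient implementations and adaptation to unknown $\chi$ remain open.

## A. Appendix Outline

- Appendix B proves Proposition 3.3 and Lemma 3.4.
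- Appendix C proves Lemma 3.7 and Theorem 3.10.
- Appendix D proves Theorem 4.2 and Proposition 4.4.

## B. The Basic Bound

### B.1. Proof of Proposition 3.3

(a) Apply the scalar contraction inequality and split the difference $f_j(x)-f_j(x')$. In the example, $f_j(x)=\langle W,\phi(x)v_j^\top\rangle$ is linear in features of Frobenius norm at most $A$. Hence $\widetilde{\mathfrak R}_k(\mathcal P(\mathcal F))\le\Lambda A/\sqrt k$.

(b) Let $Y=\frac1c\sum_j\mathbf 1\{y_j=1\}/p_j$. Then $\mathbb EY=1$ and $\mathbb EY^2=\chi$. Jensen's and Minkowski's inequalities give the first claim. With at most $k$ relevant labels, Cauchy–Schwarz gives $Y^2\le kc^{-2}\sum_j\mathbf 1\{y_j=1\}/p_j^2$, and we take expectations. Under pairwise independence, each off-diagonal ratio $p_{jk}/(p_jp_k)$ equals one, and each diagonal ratio is at most $n/\lambda$. □

### B.2. Proof of Lemma 3.4

For a finitely supported signed measure $\nu$ on the domain of $\mathcal H$, let $|\nu|$ be the sum of the absolute values of its masses. Put $\|\nu\|=\sup_{h\in\mathcal H}|\int h\,d\nu|$.

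**Lemma B.1.** *For any such measures $\nu_1,\dots,\nu_n$,*

$$\mathbb E\Big\|\sum_i\epsilon_i\nu_i\Big\|\le4\sqrt d\,\Big(\sum_i|\nu_i|^2\Big)^{1/2}.$$

*Proof.* Each $\nu_i$ is $a_i=|\nu_i|$ times an average of signed point masses. By Jensen's inequality and symmetry, it suffices to treat $\nu_i=a_i\delta_{z_i}$.

Repeat $z_i$ exactly $\lceil Ka_i^2\rceil$ times, apply the complexity assumption, divide by $\sqrt K$, and let $K\to\infty$. The central limit theorem and uniform integrability give

$$\mathbb E\sup_h\sum_ia_iG_ih(z_i)\le\sqrt d\,\|a\|_2$$

for independent standard Gaussians $G_i$. Put $X_h=\sum_ia_i\epsilon_ih(z_i)$. Writing $G_i=\epsilon_i|G_i|$ and applying Jensen's inequality gives $\mathbb E\sup_hX_h\le\sqrt{\pi d/2}\,\|a\|_2$. For any fixed $h_0\in\mathcal H$,

$$\sup_h|X_h|\le\sup_h(X_h-X_{h_0})+\sup_h(X_{h_0}-X_h)+|X_{h_0}|.$$

The right side has expectation at most $(\sqrt{2\pi d}+1)\|a\|_2\le4\sqrt d\,\|a\|_2$. □

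**Lemma B.2.** *Let $T(D)$ be a finitely supported signed measure depending on $D$, with $|T(D)|$ bounded. Let $D^{(i)}$ be $D$ with its $i$-th example resampled. Then*

$$\mathbb E\|T(D)-\mathbb ET(D)\|\le4\pi\sqrt d\,\Big(\sum_i\mathbb E|T(D)-T(D^{(i)})|^2\Big)^{1/2}.$$

*Proof.* Let $D'$ be an independent copy of $D$. For $\xi\in\{0,1\}^n$, let $D^\xi$ take its $i$-th example from $D'$ if $\xi_i=1$, and from $D$ otherwise. Let the $\xi_i$ be independent Bernoulli$(t)$ variables, and define

$$\varphi(t)=\mathbb E_\xi T(D^\xi),\qquad\Delta_i=T(D^\xi)-T(D^{\xi\oplus e_i}),\qquad\zeta_i=\frac{\xi_i-t}{2t(1-t)}.$$

The measure $(2\xi_i-1)\Delta_i$ does not depend on $\xi_i$, and $\mathbb E[\zeta_i(2\xi_i-1)]=1$. Therefore

$$\varphi'(t)=\sum_i\mathbb E_\xi(2\xi_i-1)\Delta_i=\mathbb E_\xi\sum_i\zeta_i\Delta_i.$$

The family $(\Delta_i)$ is a function of $(D^\xi,D^{\mathbf 1-\xi})$. This pair is independent of $\xi$ and has the law of $(D,D')$. The $\zeta_i$ are independent and centered, with variance $1/(4t(1-t))$. Symmetrization and Lemma B.1 give

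$$\mathbb E\|\varphi'(t)\|\le2\,\mathbb E\Big\|\sum_i\epsilon_i\zeta_i\Delta_i\Big\|\le\frac{4\sqrt d}{\sqrt{t(1-t)}}\Big(\sum_i\mathbb E|\Delta_i|^2\Big)^{1/2}.$$

Finally, $\mathbb E\|T-\mathbb ET\|\le\mathbb E\|\varphi(1)-\varphi(0)\|$ and $\int_0^1(t(1-t))^{-1/2}dt=\pi$. □

To prove Lemma 3.4, view $U_j$ and $T_g$ as measures. Let $D^{-i}$ be $D$ with example $i$ deleted.

Suppose that example $i$ is positive for label $j$. If $U_j(D)\ne0$, a fraction $r/s_j$ of the tuples use this example. In all cases, therefore, $|U_j(D)-U_j(D^{-i})|\le2r/s_j$. The weight $g(s_j)$ changes by at most $V(g)/s_j$.

If example $i$ is negative for label $j$, then $U_j$ changes by at most $2r/t_j$ and the weight is unchanged. Combining the two cases,

$$|T_g(D)-T_g(D^{-i})|\le\frac{5V(g)}c\Big(\sum_{j:\,y_{ij}=1}\frac1{s_j}+\sum_{j:\,y_{ij}=-1}\frac1{t_j}\Big).$$

For $B\sim{\rm Bin}(n-1,p)$,

$$\mathbb E\frac1{(B+1)^2}\le\mathbb E\frac2{(B+1)(B+2)}\le\frac2{n^2p^2}.$$

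Condition on the labels of example $i$, and use Minkowski's inequality and $1-p_j\ge1/2$. The conditional $L_2$ norm of $|T_g(D)-T_g(D^{-i})|$ is at most

$$\frac{5\sqrt2\,V(g)}n\Big(\frac1c\sum_j\frac{\mathbf 1\{y_{ij}=1\}}{p_j}+2\Big).$$

The bracket has $L_2$ norm at most $\sqrt\chi+2\le3\sqrt\chi$. Comparing both $D$ and $D^{(i)}$ with $D^{-i}$ gives

$$\sum_i\mathbb E|T_g(D)-T_g(D^{(i)})|^2\le CV(g)^2\chi/n.$$

Lemma B.2 completes the proof. □

## C. The Tighter Bounds

### C.1. Proof of Lemma 3.7

Put $\Gamma=e^{a^2/8+2\lambda}$, so that $\kappa=L^{3/2}\Gamma/\sqrt m$. Since $\beta\Gamma=e^{(a-4\sqrt\lambda)^2/8}\ge1$, we have $\beta\kappa\ge m^{-1/2}$.

**Step 1: the weights.** Let $\alpha=1-1/L$, and define

$$H(z)=\frac{\cosh(a\sqrt{\alpha\lambda-z})}{\cosh(a\sqrt{\alpha\lambda})},\qquad e^zH(z)=\sum_{k\ge0}h_k\frac{z^k}{k!},\qquad g(k)=1-\alpha^kh_k.$$

The function $H$ is entire because $\cosh$ is even. Also $h_0=1$, so $g(0)=0$. Since $\sqrt\alpha\ge1-1/L$ and $a\sqrt\lambda\le2L$, we have $1/\cosh(a\sqrt{\alpha\lambda})\le2e^2\beta$.

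**Step 2: their size.** Let $v=|\operatorname{Re}\sqrt{\alpha\lambda-z}|$. Then

$$2v^2=|\alpha\lambda-z|+\operatorname{Re}(\alpha\lambda-z)\le2\lambda+|z|-\operatorname{Re}z.$$

Together with $av\le a^2/8+2v^2$, this gives $|e^zH(z)|\le C\beta\Gamma e^{|z|}$. Cauchy's estimate on $|z|=k$ and Stirling's formula give $|h_k|\le C\beta\Gamma\sqrt{k+1}$, which also holds for $k=0$. Hence

$$|1-g(k)|\le C\beta\Gamma\sqrt L\,e^{-k/(2L)},\qquad V(g)\le C\beta\Gamma L^{3/2}=C\beta\kappa\sqrt m.\tag{3}$$

The deviation bound now follows from Lemma 3.4.

**Step 3: the bias.** Let $u=np_j\ge\lambda$. For $Z\sim{\rm Poi}(u)$,

$$\mathbb E[1-g(Z)]=e^{-(1-\alpha)u}H(\alpha u).$$

This is at most $C\beta$ in absolute value, because the numerator of $H(\alpha u)$ is a cosine.

If $u\le2L^2$, the total variation distance between $s_j$ and $Z$ is at most $np_j^2\le4L^4/m\le C/\sqrt m$. If $u>2L^2$, then $\mathbb Ee^{-s_j/(2L)}\le e^{-u/(4L)}\le m^{-1/2}$. In both cases, (3) gives $|1-\mathbb Eg(s_j)|\le C\beta(1+\kappa)$.

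Finally, $g(0)=0$, and excluding the event $s_j=n$ changes the expectation by at most $V(g)2^{-n}\le C\beta\kappa$. The claim follows from (1). □

### C.2. Proof of Theorem 3.10

**Step 1: two estimators.** Hold out $\lfloor n/L\rfloor$ examples as $D_2$, and call the rest $D_1$. The assumptions hold for $D_1$ with $\lambda_1=(1-1/L)\lambda$ and $m_1=(1-1/L)m$. Put $L_1=\log m_1\ge L-1$. Apply Lemma 3.7 to $D_1$ with

$$a=2\Big(L_1-4\lambda_1-3\log L_1-4\sqrt{\lambda_1L_1}\Big)^{1/2}.$$

The bracket is positive because $\lambda\le L/32$ and $L\ge L_0$. This choice gives

$$\kappa=e^{-2\sqrt{\lambda_1L_1}}\le\beta\le\exp\big(-2\sqrt{\lambda L}+C(\lambda+\log L)\big).\tag{4}$$

For $f,f'\in\mathcal F$, let $S(f,f')=\frac1c\sum_j(R_j(f)-R_j(f'))^2$. Let $\widehat S(f,f')$ be the statistic $T_gh$ on $D_1$ with $r=2$, constant weights one, and

$$h=(\ell_f-\ell_{f'})(j,x_1,x_1')\cdot(\ell_f-\ell_{f'})(j,x_2,x_2').$$

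With counts taken in $D_1$, its expectation is

$$\bar S(f,f')=\frac1c\sum_j\Pr(s_j\ge2,\ t_j\ge2)\,(R_j(f)-R_j(f'))^2.$$

Write $uv=(u+v)^2/4-(u-v)^2/4$, and note that $t\mapsto t^2/4$ is $1$-Lipschitz on $[-2,2]$. By contraction, the class of these functions $h$ has complexity at most $8\sqrt{d/k}$. Define

$$\Xi=\sup_f|\widehat R_g-\mathbb E\widehat R_g|+\sup_{f,f'}|\widehat S-\bar S|.$$

Lemmas 3.4 and 3.7 and inequality (4) give $\mathbb E\Xi\le C\beta\kappa+Cm_1^{-1/2}\le C\beta^2$.

Let $q_j$ be the probability that $D_2$ contains both a positive and a negative example of label $j$. Since $np_j\ge1/L$, $p_j\le1/2$ and $n\ge e^L$, both $q_j$ and $\Pr(s_j\ge2,t_j\ge2)$ are $\gtrsim L^{-2}$. For $L\ge L_0$ they are at least $q=L^{-3}$. In particular, $qS\le\bar S\le S$.

By Lemma 3.7 and Cauchy–Schwarz, all $f,f'\in\mathcal F$ satisfy

$$\big|\widehat R_g(f)-\widehat R_g(f')-R(f)+R(f')\big|\le C\beta\sqrt{S(f,f')}+2\Xi\le\frac q4\bar S(f,f')+\omega,\tag{5}$$

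where $\omega=C\beta^2q^{-2}+2\Xi$.

**Step 2: selecting the pair.** Let $f^1$ minimize $\widehat R_g(f)$ over $\mathcal F$. Let $f^2$ minimize $\widehat R_g(f)-\frac q2\widehat S(f^1,f)$ over $\mathcal F$. Fix any $f^*\in\mathcal F$, and write $\bar S_{12}=\bar S(f^1,f^2)$ and $\bar S_{1*}=\bar S(f^1,f^*)$. By (5) and the choice of $f^1$,

$$R(f^1)-R(f^*)\le\tfrac q4\bar S_{1*}+\omega.$$

The choice of $f^2$ gives $\widehat R_g(f^2)-\widehat R_g(f^*)\le\frac q2(\bar S_{12}-\bar S_{1*})+\omega$. Applying (5) to the pairs $(f^2,f^1)$ and $(f^1,f^*)$ yields

$$R(f^2)-R(f^*)\le\tfrac{3q}4\bar S_{12}-\tfrac q4\bar S_{1*}+3\omega.$$

Adding the last two displays gives

$$R(f^1)+R(f^2)-qS(f^1,f^2)\le2R(f^*)+4\omega.\tag{6}$$

**Step 3: choosing label by label.** Let $x$ and $x'$ be the first positive and first negative instances of label $j$ in $D_2$. Put $\widehat\Delta_j=(\ell_{f^1}-\ell_{f^2})(j,x,x')\in[-1,1]$, or $\widehat\Delta_j=0$ if either instance is missing. Output $\hat f_j=f_j^2$ with probability $(1+\widehat\Delta_j)/2$, and $\hat f_j=f_j^1$ otherwise.

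Let $\Delta_j=R_j(f^1)-R_j(f^2)$. Then $\mathbb E[\widehat\Delta_j\mid D_1]=q_j\Delta_j$, so

$$\mathbb E[R_j(\hat f)\mid D_1]=\tfrac12\big(R_j(f^1)+R_j(f^2)-q_j\Delta_j^2\big).$$

Average over $j$, and use $q_j\ge q$ and (6). This gives $\mathbb ER(\hat f)-R(f^*)\le2\,\mathbb E\omega\le CL^6\beta^2$. Since $f^*$ was arbitrary, (4) completes the proof. □

## D. The Lower Bounds

### D.1. A Common Construction

Let $x=(b_j,\xi_j)_{j\le c}\in(\{1,\dots,d\}\times\{\pm1\})^c$. The triples $(y_j,b_j,\xi_j)$ are independent over $j$. We call the sequence of $j$-th triples in a sample *column $j$*.

We have $\Pr(y_j=1)=p_j$. The index $b_j$ is independent of $y_j$, with a law specified below. Finally,

$$\mathbb E[\xi_j\mid y_j,b_j]=\gamma\,\sigma_j\,\theta_{b_j}\mathbf 1\{y_j=1\},$$

where $\gamma\in(0,1]$, $\sigma_j\in\{-1,0,1\}$ and $\theta\in\{\pm1\}^d$. If $\lambda/n\le p_j\le1/2$ and $c\ge2N/\lambda$, then Proposition 3.3 gives $\chi\le1+n/(2N)\le n/N$. So Assumption 3.2 holds.

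Let $\mathcal F=\{f^\vartheta:\vartheta\in\{\pm1\}^d\}$, where $f_j^\vartheta(x)=\vartheta_{b_j}\xi_j/2$. Massart's finite class bound, applied to $\ell_f-\frac12$, gives Assumption 3.1.

The law $P_j^+$ has density $1+\gamma\sigma_j\theta_{b_j}\xi_j$ with respect to $P_j^-$. Since $\ell(t)+\ell(-t)=1$, every predictor $f$, whether or not it lies in $\mathcal F$, satisfies

$$R_j(f)=\tfrac12-\gamma\sigma_j\,\mathbb E[\theta_{b_j}A_j],\qquad A_j=\xi_j\big(\tfrac12-\ell_f(j,x,x')\big)\in[-\tfrac12,\tfrac12].\tag{7}$$

Here $x,x'$ are independent draws from $P_j^-$, and $(b_j,\xi_j)$ belongs to $x$. In particular,

$$R_j(f^\vartheta)=\tfrac12-\tfrac14\gamma\sigma_j\,\mathbb E[\theta_{b_j}\vartheta_{b_j}].\tag{8}$$

We will use two observations.

1. The $j$-th coordinates of $x,x'$ in (7) have a parameter-free law. Their other coordinates are distributed as those of two fresh examples. For a learned predictor, $A_j$ can therefore be computed from column $j$, the other columns extended to length $n+2$, and independent randomness.
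2. Suppose that $\theta_b$ is a fair sign and that the laws of some data under $\theta_b=\pm1$ have total variation distance $\delta$. Then any $[-\frac12,\frac12]$-valued function $A$ of those data and independent randomness satisfies $\mathbb E[\theta_bA]\le\delta/2$.

### D.2. Proof of Theorem 4.2(a)

Take $c=\lceil2N/\lambda\rceil$, $p_j=\lambda/n$, $\sigma_j=1$ and $\gamma=\frac1{16}\min\{1,m^{-1/2}\}$. Let each $b_j$ be uniform, and draw $\theta$ uniformly.

Among $n+2$ examples, the expected number of positive entries with a given index $b$ is $(n+2)c\lambda/(nd)\le9m$. When $\theta_b$ is flipped, each such entry contributes at most $3\gamma^2$ to the Kullback–Leibler divergence. By Pinsker's inequality, the total variation distance is at most $\sqrt{27m\gamma^2/2}\le1/4$.

Conditioning on $b_j$ in (7) and using the two observations gives $\mathbb ER(\hat f)\ge\frac12-\frac\gamma8$. By (8), $R(f^\theta)=\frac12-\frac\gamma4$. Hence $\mathcal E\ge\gamma/8$. □

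### D.3. A Prior That Hides the Sign

Let $L\ge L_0$ and $1/L\le\lambda\le L/32$. Set

$$\rho^2=\lambda(1+2/L),\qquad a=2\sqrt{L+\rho^2+7\log L},\qquad\eta=a^{-2},\qquad K=\lceil2m/\lambda\rceil.$$

Then $8\rho\le a\le3\sqrt L$, $\ 2\le a\rho\le0.4L$ and $K\le3mL$. By (2), also $a\rho\le J$.

For $\sigma\in\{-1,0,1\}$, let $M_\sigma$ be the law of a sign with mean $\gamma\sigma$. Given a random pair $(u,\sigma)$, let $Q_\pm$ be the law of the following observation: a count $s\sim{\rm Poi}(u)$, together with $s$ independent signs drawn from $M_{\pm\sigma}$.

**Lemma D.1.** *There is a random pair $(u,\sigma)\in[\rho^2,\infty)\times\{-1,0,1\}$ such that*

$$\mathbb E\sigma\ge\tfrac34e^{-a\rho},\qquad\mathbb E[|\sigma|u]\le2a\rho,\qquad\Pr(u>n)\le e^{-\eta n},$$

*and ${\rm TV}(Q_+^{\otimes K},Q_-^{\otimes K})\le\gamma/8$ for every $\gamma\in(0,1]$.*

*Proof.* For $l\in\mathbb Z$, define

$$u_l=\rho^2+(\pi l/a)^2,\qquad w_l=\frac{\rho\tanh(a\rho)}{a\,u_l}.$$

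The partial fraction expansion of $\coth$ gives $\sum_lw_l=1$. Draw $l$ with probability $w_l$. With probability $e^{-\eta u_l}$, set $(u,\sigma)=(u_l,(-1)^l)$. Otherwise set $(u,\sigma)=(\rho^2,0)$.

The tail bound is immediate, and

$$\mathbb E[|\sigma|u]\le\frac\rho a\sum_le^{-\pi^2l^2/a^4}\le\frac\rho a(1+a^2)\le2a\rho.$$

**Step 1: a residue formula.** Let $H$ be entire, with $|H(\rho^2+t^2)|\le B$ on the strip $|\operatorname{Im}t|\le a/4$. We claim that

$$\Big|\sum_l(-1)^lw_lH(u_l)-\frac{H(0)}{\cosh(a\rho)}\Big|\le2Be^{-a^2/4}.\tag{9}$$

Consider the function

$$t\longmapsto\frac{\rho\tanh(a\rho)\,H(\rho^2+t^2)}{(t^2+\rho^2)\sin(at)}.$$

Its residue at $\pi l/a$ is $(-1)^lw_lH(u_l)$. Its residues at $\pm i\rho$ sum to $-H(0)/\cosh(a\rho)$.

Integrate over rectangles with horizontal sides $\operatorname{Im}t=\pm a/4$ and vertical sides midway between real poles. The vertical contributions tend to zero as the rectangles grow. On the horizontal sides, $|\sin(at)|\ge\sinh(a^2/4)$ and $|t^2+\rho^2|\ge\frac34|t|^2$. The left side of (9) is therefore at most $16\rho B/(3a\sinh(a^2/4))$. Since $a\ge8\rho$ and $a$ is large, (9) follows.

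**Step 2: two applications.** For $H(z)=e^{-\eta z}$, we may take $B=e^{1/16}$. Then (9) and $a\rho\le a^2/8$ give

$$\mathbb E\sigma\ge e^{-a\rho}-3e^{-a^2/4}\ge\tfrac34e^{-a\rho}.$$

Next let $s\ge1$ and $H(z)=e^{-(1+\eta)z}z^s/s!$, so that $H(0)=0$. For $z=\rho^2+t^2$ with $t$ in the strip, we have $|z|-\operatorname{Re}z\le2(\operatorname{Im}t)^2\le a^2/8$. Hence

$$|H(z)|\le(1+\eta)^{-s}e^{(1+\eta)(|z|-\operatorname{Re}z)}\le(1+\eta)^{-s}e^{a^2/8+1/8}.$$

Write ${\rm poi}_u(s)=e^{-u}u^s/s!$ and $\delta_s=\mathbb E[\sigma\,{\rm poi}_u(s)]$. By (9),

$$|\delta_s|\le3e^{-a^2/8}e^{-3\eta s/4}\qquad(s\ge1).\tag{10}$$

**Step 3: a lower bound on $\nu_s=\mathbb E[|\sigma|\,{\rm poi}_u(s)]$.** For $s\ge1$, choose $l$ with $t=\pi l/a\in[\sqrt s,\sqrt s+1]$. Using $\log(1+x)\ge x-x^2/2$ and Stirling's formula,

$${\rm poi}_{u_l}(s)\ge e^{-\rho^2}{\rm poi}_{t^2}(s)\ge e^{-\rho^2-2}\,{\rm poi}_s(s)\gtrsim e^{-\rho^2}s^{-1/2}.$$

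Also $w_l\gtrsim1/(L^2s)$. Since $u_l\le\rho^2+\frac54s+5$, we have $e^{-\eta u_l}\gtrsim e^{-5\eta s/4}$. Therefore

$$\nu_s\gtrsim L^{-2}s^{-3/2}e^{-\rho^2-5\eta s/4}.\tag{11}$$

**Step 4: indistinguishability.** On observations with count $s$,

$$Q_+-Q_-=\delta_s(M_1^{\otimes s}-M_{-1}^{\otimes s}),\qquad Q_++Q_-\ge\nu_s(M_1^{\otimes s}+M_{-1}^{\otimes s}).$$

The difference vanishes for $s=0$. Summing over sign sequences and comparing with the Hellinger distance,

$$\sum\frac{(M_1^{\otimes s}-M_{-1}^{\otimes s})^2}{M_1^{\otimes s}+M_{-1}^{\otimes s}}\le4\big(1-(1-\gamma^2)^{s/2}\big)\le4s\gamma^2.$$

Let $\mathsf h^2=\sum(\sqrt{Q_+}-\sqrt{Q_-})^2$. By (10) and (11),

$$\mathsf h^2\le\sum_{s\ge1}\frac{4s\gamma^2\delta_s^2}{\nu_s}\le C\gamma^2L^2e^{\rho^2-a^2/4}\sum_{s\ge1}s^{5/2}e^{-\eta s/4}\le\frac{C\gamma^2}{mL^{3/2}}.$$

The last step uses $e^{\rho^2-a^2/4}=m^{-1}L^{-7}$ and the bound $O(L^{7/2})$ for the series. Thus

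$${\rm TV}(Q_+^{\otimes K},Q_-^{\otimes K})\le\sqrt{K\mathsf h^2}\le C\gamma L^{-1/4}\le\gamma/8.\qquad\square$$

### D.4. Proof of Theorem 4.2(b)

**Step 1: the distributions.** Take $c=dK$ labels, divided into $d$ blocks of size $K$. Let $b_j$ be the deterministic block index of label $j$. Draw $\theta$ uniformly, and draw the pairs $(u_j,\sigma_j)$ independently from Lemma D.1. Replace any pair with $u_j>n$ by $(\rho^2,0)$. Since $n\ge e^L$, the resulting mean $\bar\sigma=\mathbb E\sigma_j$ is at least $\frac12e^{-a\rho}$.

Put $n'=n(1+1/L)$ and $p_j=u_j/(n'+u_j)$. Since $\rho^2\le u_j\le n$ and $\rho^2\le n/L$, we have $\lambda/n\le p_j\le1/2$. Every distribution in the support of this prior satisfies Assumption 3.2.

A column of length $n+2$ can be simulated from an observation of the kind that defines $Q_\pm$. Treat its signs as positive entries. Add ${\rm Poi}(n')$ negative entries with fair signs, shuffle, and keep the first $n+2$. Given the parameters and the total count, the shuffled entries are i.i.d. with the correct law. The simulation fails with probability at most $\Pr({\rm Poi}(n')<n+2)\le e^{-n/(CL^2)}$.

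Consequently, for $\gamma\ge e^{-L}$, the laws of the columns of block $b$ under $\theta_b=\pm1$ have total variation distance at most

$$\gamma/8+2K\big(e^{-\eta n}+e^{-n/(CL^2)}\big)\le\gamma/4.\tag{12}$$

The other blocks are independent of these columns and of $\theta_b$.

**Step 2: proper learners.** Take $\gamma=1$, and let the output be $f^{\hat\vartheta}$. Let $\bar\sigma_b$ be the average of the $\sigma_j$ in block $b$. Since $a\rho\le0.4L$,

$$\mathbb E|\bar\sigma_b-\bar\sigma|\le K^{-1/2}\le\sqrt L\,e^{-L/2}\le\bar\sigma/4.$$

By (12), $\mathbb E[\theta_b\hat\vartheta_b]\le1/4$. Hence (8) gives

$$\mathbb E\big[R(f^{\hat\vartheta})-R(f^\theta)\big]=\frac1{4d}\sum_b\big(\bar\sigma-\mathbb E[\bar\sigma_b\theta_b\hat\vartheta_b]\big)\ge\frac{\bar\sigma}8\ge\frac{e^{-J}}{16}.$$

**Step 3: arbitrary learners.** Take $\gamma=\bar\sigma/(16\sqrt{a\rho})$, which is at least $e^{-L}$. Fix $j$, and consider $\mathbb E[\sigma_j\theta_{b_j}A_j]$ for the learned predictor.

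Replace the signs of the positive entries in training column $j$ by fair signs. Given the parameters, the Kullback–Leibler divergence from the original column to the new one is at most $np_j\gamma^2|\sigma_j|\le u_j\gamma^2|\sigma_j|$. By Pinsker's and Jensen's inequalities, the expectation changes by at most

$$\gamma\sqrt{\mathbb E[|\sigma_j|u_j]/2}\le\gamma\sqrt{a\rho}.$$

After the replacement, $\sigma_j$ and column $j$ are jointly independent of $\theta$ and the other columns. The two observations in D.1, applied to $\sigma_jA_j$, together with (12) bound the new expectation by $\gamma/8$. Thus $\mathbb E[\sigma_j\theta_{b_j}A_j]\le2\gamma\sqrt{a\rho}$ in the original experiment. By (7) and (8),

$$\mathbb E\big[R(\hat f)-R(f^\theta)\big]\ge\frac{\gamma\bar\sigma}4-2\gamma^2\sqrt{a\rho}=\frac{\bar\sigma^2}{128\sqrt{a\rho}}\ge\frac{e^{-2J}}{512\sqrt J}.$$

Since $R^*\le R(f^\theta)$ and a supremum over distributions is at least their average, both bounds follow. □

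### D.5. Proof of Proposition 4.4

Use the construction of D.1 with $d=\gamma=\theta=1$ and $c=\lceil n/\lambda\rceil$. Let $\alpha=\frac12+\frac18e^{-\lambda}$. Give $\lceil\alpha c\rceil$ labels the parameters $(np_j,\sigma_j)=(\lambda,1)$, and give the others $(2\lambda,-1)$. By (8),

$$R(f^{-1})-R(f^{+1})\longrightarrow\alpha-\tfrac12=e^{-\lambda}/8.$$

By (1) and Lemma 3.4, the difference $\widehat R_D(f^{-1})-\widehat R_D(f^{+1})$ converges in probability to

$$\tfrac12\big[\alpha(1-e^{-\lambda})-(1-\alpha)(1-e^{-2\lambda})\big]=\tfrac12(1-e^{-\lambda})e^{-\lambda}\big(\alpha-\tfrac34\big)<0.$$

Empirical risk minimization therefore selects the worse hypothesis $f^{-1}$ with probability tending to one. □
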